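# LIPSCHITZ MODELS OF NEARLY NONEXPANSIVE SEQUENCES: A CHARACTERIZATION OF HILBERTIAN AND $\mathcal L_\infty$-SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a nearly nonexpansive sequence of mappings must be a uniformly small perturbation of an equi-Lipschitz sequence. For self-mappings of the unit ball of an arbitrary real Banach space $X$, with approximants valued in $X^{**}$, this is always so if and only if $X$ is isomorphic to a Hilbert space or is an $\mathcal L_\infty$-space. No rate of approximation is assumed. If $X$ has finite cotype and is not isomorphic to a Hilbert space, there are continuous self-mappings of the ball, nonexpansive up to an arbitrarily small additive error, which stay at a fixed distance from every Lipschitz mapping. Applications to the product maps of perturbed iterative methods are given.

*Mathematics Subject Classification.* 47H09, 46B07, 46B80.

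*Key words and phrases.* Nearly nonexpansive sequences, product maps, Lipschitz approximation, B-convexity, $\mathcal L_\infty$-spaces.

## 1. Introduction

Let $E$ be a nonempty subset of a real Banach space $X$. A sequence of mappings $S_n:E\to X$ is *nearly nonexpansive* with respect to a positive null sequence $\{a_n\}$ (see [20]) if

$$\|S_nx-S_ny\|\le\|x-y\|+a_n,\qquad \forall x,y\in E,\ \forall n\in\mathbb N.\tag{1.1}$$

Sahu, Shi, Wong and Yao [21] use such sequences in the iteration

$$y_n=\theta_nx_n+(1-\theta_n)S_nx_n,\qquad x_{n+1}=(I-\alpha_n\mu F)y_n,\tag{1.2}$$

to solve variational inequalities over the common fixed points of a family of mappings of a Hilbert space. They relate $\{S_n\}$ to the family through Property $(\mathscr A)$, which they formulate in Banach spaces. It concerns the fixed points of the *product map* $[S_n]:[x_n]\mapsto[S_nx_n]$ in the power space $\ell_\infty(X)/c_0(X)$. By (1.1), this map is nonexpansive.

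One obtains (1.1) by adding uniformly small errors to nonexpansive mappings. Does every nearly nonexpansive sequence arise in this way? Call $\{T_n\}$ a *model* of $\{S_n\}$ if

$$\mathscr D_E(S_n,T_n):=\sup_{x\in E}\|S_nx-T_nx\|\to0 .$$

When $E$ is bounded and both product maps are defined, this means that $[S_n]=[T_n]$. We ask for a nonexpansive model, or at least an *equi-Lipschitz* one, meaning that $\sup_n\operatorname{Lip}(T_n)<\infty$.

Equi-Lipschitz models exist whenever Lipschitz mappings can be extended with a bounded loss, as in Kirszbraun's theorem. See [3, Chapters 1 and 2] for extension and uniform approximation. A failure of extension, however, does not directly give a sequence without a model. On the ball of any finite-dimensional space, nonexpansive models exist by compactness. Rescaling does not help either: for a bounded uniformly continuous $f$ on $X$, the mappings $f(\cdot/n)$ are nearly nonexpansive, but they tend to a constant on bounded sets.

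The closest negative results we know concern Bourgain's almost extension theorem. Bourgain [4], using Mazur maps with exponent near one, and Naor [15] proved lower bounds for the approximation of mappings on nets of spheres. Their target spaces are chosen to suit the parameters. On the linear side, Castillo and Plichko [6] showed that a uniformly finitely extensible space is either an $\mathcal L_\infty$-space or has type $p$ and cotype $q$ for all $p<2<q$; see also [5].

In this paper we determine all Banach spaces in which equi-Lipschitz models exist. Let $B_X$ be the closed unit ball, and call $X$ *Hilbertian* if it is isomorphic to a Hilbert space.

- Every nearly nonexpansive sequence of self-mappings of $B_X$ has an equi-Lipschitz model with values in $X^{**}$ if and only if $X$ is Hilbertian or an $\mathcal L_\infty$-space (Theorem 6.1).
- If $X$ has finite cotype and is not Hilbertian, there is such a sequence whose terms stay at a fixed distance from all Lipschitz mappings (Theorem 6.2).

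In both results $\{a_n\}$ can be prescribed. The second applies to every uniformly convex or uniformly smooth space that is not Hilbertian. It excludes nonexpansive models in every equivalent norm. We do not classify the norms on Hilbertian or $\mathcal L_\infty$-spaces for which the models can be taken nonexpansive.

Section 2 collects known results. In Section 3 we introduce Property $(\mathscr G)$ and establish it for all non-Hilbertian B-convex spaces. Section 4 converts it into nearly nonexpansive mappings. Section 5 treats the remaining spaces by means of graph coverings. The main theorems are proved in Section 6, and applications are given in Section 7.

## 2. Preliminaries

All spaces are real. The letter $C$ denotes a positive constant which depends only on $X$ and may change from line to line. A mapping $S$ is *$\varepsilon$-nonexpansive* if $\|Sx-Sy\|\le\|x-y\|+\varepsilon$ for all $x,y$.

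**Definition 2.1.** We say that $X$ satisfies $\mathscr P(\varepsilon,L,\delta)$ if for every $\varepsilon$-nonexpansive $S:B_X\to B_X$ there is an $L$-Lipschitz $T:B_X\to X^{**}$ with $\mathscr D_{B_X}(S,T)\le\delta$.

For $a\in\mathbb R^n$, let $|a|$ be the Euclidean norm and let $\|a\|_r=(n^{-1}\sum|a_i|^r)^{1/r}$. We write $G=(g_i)$ for a standard Gaussian vector of the appropriate dimension, and $\sigma_i$ for independent symmetric signs. For an operator $u$ on $\ell_2^n$, put $\ell(u)=(\mathbb E\|uG\|^2)^{1/2}$. All moments of $\|uG\|$ are equivalent [12]. Radial retractions onto balls are 2-Lipschitz.

A space is *B-convex* if it does not contain the spaces $\ell_1^n$ uniformly. Otherwise it contains them with distortion at most 2. A space $X$ is an $\mathcal L_\infty$-space if and only if $X^{**}$ is injective, that is, complemented in every superspace [14].

**Lemma 2.2** (Pisier [18], Figiel and Tomczak-Jaegermann [9]; see [7, Chapters 13 and 19])**.** *Let $X$ be infinite-dimensional and B-convex. Then $X$ and $X^*$ are B-convex and have finite cotype. There is $K\ge1$ such that the following hold for $Y=X$ and $Y=X^*$.*

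(a) *If $\phi(G)$ is a square integrable $Y$-valued function of $G$, the operator $ub=\mathbb E[\langle G,b\rangle\phi(G)]$ satisfies $\ell(u)\le K\|\phi\|_{L_2}$.*

(b) *If $\phi$ is a mean zero $Y$-valued function of independent finitely valued variables $\eta_1,\dots,\eta_n$, then $\|\sum_i\mathbb E[\phi\mid\eta_i]\|_{L_2}\le K\|\phi\|_{L_2}$.*

(c) *For each $n$ there is a linear contraction $X\to\ell_2^n$ with a right inverse of norm at most $K$.*

To obtain (b), recall from [18] that convolution semigroups of symmetric probability measures on a compact abelian group are holomorphic on $L_2(Y)$. Apply this on $\mathbb T^{\mathbb N}$ to the product of the measures $e^{-t}\delta_0+(1-e^{-t})\,\mathrm{Haar}$. The operator in (b) is the coefficient of $e^{-t}$. It is recovered by integration over a vertical segment of length $2\pi$ in the sector of holomorphy.

**Lemma 2.3** (Maurey and Pisier; see [7, Chapters 11 and 12])**.** *Let $Y$ have finite cotype. There are $r\in[2,\infty)$ and $C_Y$ such that:*

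(a) *$\mathbb E\|\sum g_iy_i\|^2\le C_Y\mathbb E\|\sum\sigma_iy_i\|^2$ for all finite families in $Y$;*

(b) *every operator $A:\ell_\infty^n\to Y$ admits a probability vector $(\pi_i)$ with $\|Aa\|\le C_Y\|A\|(\sum\pi_i|a_i|^r)^{1/r}$ for all $a$.*

**Lemma 2.4** (Kwapień [11])**.** *The distance from a Banach space to a Hilbert space is at most the product of its Gaussian type 2 and cotype 2 constants. In particular, $X$ is Hilbertian if $X$ and $X^*$ both have type 2.*

In dimension $N$, these constants can be computed with $N^2+1$ vectors. This follows from Carathéodory's theorem for the cone generated by the pairs $(y\otimes y,\|y\|^2)$.

**Lemma 2.5** (cf. [8])**.** *Let $\Omega$ have probability at least $\theta$ in a product of $n$ finite probability spaces. Let $\omega,\omega'$ be independent random points. With probability at least $\theta^{2^n}$, all $2^n$ points obtained by choosing each coordinate from $\omega$ or $\omega'$ lie in $\Omega$.*

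*Proof.* Apply the Cauchy–Schwarz inequality once in each coordinate. $\square$

**Lemma 2.6.** *Let $\{y_j\}$ be weakly null in $Y$. For all $\tau>0$ and $j_0$, there is a finitely valued random index $j>j_0$ with $\mathbb E\,\varphi(y_j)^2\le\tau^2$ for all $\varphi\in B_{Y^*}$.*

*Proof.* The functions $\varphi\mapsto\varphi(y_j)^2$ are uniformly bounded and tend pointwise to zero on the weak* compact set $B_{Y^*}$. Hence they are weakly null in $C(B_{Y^*})$, and Mazur's theorem applies. $\square$

## 3. Property $(\mathscr G)$ in B-convex spaces

In Sections 3 and 4, $X$ is infinite-dimensional and B-convex, and $(Y,Z)$ is one of the pairs $(X,X^*)$, $(X^*,X)$.

**Definition 3.1.** The pair $(Y,Z)$ has *Property $(\mathscr G)$* if there is $C$ with the following property. For every $\varepsilon\in(0,1)$ there are $n$, operators $u:\ell_2^n\to Y$ and $v:\ell_2^n\to Z$, and a Borel function $\Psi$ on $\mathbb R^n$ such that:

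(G1) $\Psi(0)=0$, $\ \|ua\|^2\le\Psi(a)$, $\ \mathbb E\Psi(G)\le C$, $\ \ell(v)\le C$, and $\mathbb E\langle uG,vG\rangle\ge1/C$;

(G2) $\Psi\big(\frac{a+b}2\big)+\big\|u\big(\frac{a-b}2\big)\big\|^2\le(1+\varepsilon)\frac{\Psi(a)+\Psi(b)}2$ for all $a,b$;

(G3) $v=wV$, where $V:\ell_2^n\to\ell_2^N$ is a contraction and $w:\ell_2^N\to Z$ satisfies $\sum_k\|we_k\|^2\le\varepsilon^2$.

Two cases are distinguished by the following quantity. Let $U(s,n,\tau)$ be the supremum of $\|\eta_1+\dots+\eta_n\|_{L_2}$ over independent, symmetric, finitely valued random vectors in $B_Z$ satisfying

$$\sum_i\mathbb P(\eta_i\ne0)\le s,\qquad \mathbb E\,\varphi(\eta_i)^2\le\tau^2\quad(\varphi\in B_{Z^*},\ i\le n).\tag{3.1}$$

Put $U_Z(s)=\sup_n\lim_{\tau\to0}U(s,n,\tau)$. Counting the nonzero terms gives $U_Z(s)^2\le s^2+s$.

### 3.1. Failure of the upper estimate

**Proposition 3.2.** *If $\sup_{s>0}U_Z(s)/\sqrt s=\infty$, then $(Y,Z)$ has Property $(\mathscr G)$.*

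*Proof.* *Step 1: norming a random sum.* The ratio $U_Z(s)/\sqrt s$ is bounded on bounded intervals. So we can choose $s\ge1$ with $\rho:=U_Z(s)/\sqrt s$ as large as we wish and

$$U_Z(s')\le2\rho\sqrt{s'}\qquad(0<s'\le s).$$

Note that $s\ge\rho^2-1$. Put $U=U_Z(s)$, $t=512K^3$ and $s'=2Ks/t$. Then $U_Z(s')\le U/(8K)$. We can therefore fix $n$ such that, for all small $\tau$,

$$3U/4<U(s,n,\tau)\le2U,\qquad U(s',n,\tau)\le U/(4K).\tag{3.2}$$

Take $(\eta_i)$ satisfying (3.1) with $\|\sum\eta_i\|_{L_2}>3U/4$. Since $Y$ norms $Z$, there is a $Y$-valued function $\phi$ of $(\eta_i)$ with $\|\phi\|_{L_2}\le1$ and $\mathbb E\langle\phi,\sum\eta_i\rangle\ge U/2$. We may replace $\phi$ by its odd part. Put

$$\xi_i=\mathbb E[\phi\mid\eta_i],\qquad p_i=\langle\xi_i,\eta_i\rangle .$$

Then $p_i$ is an even function of $\eta_i$, $\ \sum\mathbb Ep_i\ge U/2$, and $\|\sum\xi_i\|_{L_2}\le K$ by Lemma 2.2(b).

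If $\theta_i\in\{0,\pm1\}$ is an even function of $\eta_i$, then $\theta_i\eta_i$ is symmetric. By independence,

$$\sum_i\mathbb E\,\theta_ip_i=\mathbb E\Big\langle\sum_i\xi_i,\sum_i\theta_i\eta_i\Big\rangle\le K\Big\|\sum_i\theta_i\eta_i\Big\|_{L_2}.\tag{3.3}$$

The choice $\theta_i=\operatorname{sgn}p_i$ gives $\sum\mathbb E|p_i|\le2KU$. Thus the probabilities of the events $\{p_i>tU/s\}$ sum to at most $s'$. Taking their indicators in (3.3), and using (3.2), we see that these events contribute at most $U/4$ to $\sum\mathbb Ep_i$.

Define

$$I=\{i:0<p_i\le tU/s\},\qquad \Pi=\sum_{i\in I}p_i .$$

We have $\mathbb E\Pi\ge U/4$ and $\mathbb E\Pi^2\le2t^2U^2$. The Paley–Zygmund inequality gives $\mathbb P(\Pi\ge U/8)\ge1/(128t^2)$. By Markov's inequality and Lemma 2.3(a), for a suitable $C$ the event

$$\Omega=\Big\{\Pi\ge\frac U8,\quad |I|\le Cs,\quad\Big\|\sum\xi_i\Big\|\le C,\quad\mathbb E_G\Big\|\sum g_i\eta_i\Big\|^2\le CU^2\Big\}$$

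has probability at least $\theta=1/(256t^2)$.

*Step 2: extracting a cube.* Let $(\eta_i',\xi_i')$ be an independent copy. By (3.1), $\mathbb E\sum|\langle\xi_i',\eta_i\rangle|\le n\tau$. Take $\tau$ so small that $32n\tau/U<\theta^{2^n}$. By Lemma 2.5, we can fix an outcome for which all mixtures of $\eta$ and $\eta'$ lie in $\Omega$ and

$$\sum_i|\langle\xi_i',\eta_i\rangle|\le U/32 .$$

From now on $I$ and $p_i$ refer to the unprimed outcome.

Put $x_i=\xi_i-\xi_i'$ for $i\in I$. Every subsum of the $x_i$ is a difference of the sums belonging to two mixtures, so its norm is at most $2C$. Lemma 2.3(b) gives a probability vector with

$$\Big\|\sum_{i\in I}a_ix_i\Big\|\le C\Big(\sum_{i\in I}\pi_i|a_i|^r\Big)^{1/r}.$$

Discard the indices with $\pi_i>32t/s$. There are at most $s/(32t)$ of them, and they contribute at most $U/32$ to $\Pi$. Label the remaining indices $1,\dots,N$. Then $s/(16t)\le N\le Cs$ and $\sum_{i\le N}\langle x_i,\eta_i\rangle\ge U/16$. The operators $u_0e_i=x_i$ and $v_0e_i=\eta_i/U$ on $\mathbb R^N$ satisfy

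$$\|u_0a\|\le C\|a\|_r,\quad\ell(v_0)\le C,\quad\mathbb E\langle u_0G,v_0G\rangle\ge\frac1{16},\quad\sum_i\|v_0e_i\|^2\le\frac C{\rho^2}.\tag{3.4}$$

*Step 3: passing to a random subspace.* Let $k\ge1$, let $r'$ be conjugate to $r$, and put

$$q(a)=\sup\{N^{-1}\langle b,a\rangle:\|b\|_{r'}\le1,\ \|b\|_\infty\le k\}.$$

If $\|b\|_{r'}\le1$, at most $N/k$ coordinates of $b$ exceed $k$ in modulus. Hölder's inequality therefore gives

$$\|a\|_r\le q(a)+k^{-1/(2r)}\|a\|_{2r},\qquad q(a)\le\min\{\|a\|_r,\ k|a|/\sqrt N\}.\tag{3.5}$$

Take $\rho$ large in terms of $k$, so that $m=\lfloor N/k^2\rfloor$ is large. Let $\Gamma$ be an $N\times m$ matrix of independent centered Gaussian variables of variance $1/m$. Chevet's inequality [12, Theorem 3.20] yields

$$\mathbb E\sup_{|a|\le\sqrt m}q(\Gamma a)\le\mathbb Eq(G)+k\sqrt{m/N}\le C,\qquad\mathbb E\|\Gamma\|\le3k.$$

Put $u=u_0\Gamma$ and $v=v_0\Gamma$. Averaged over $\Gamma$, both $\ell(v)^2$ and $\mathbb E_G\|\Gamma G\|_{2r}^2$ are at most $C$. The quantity $\mathbb E_G\langle uG,vG\rangle$ is an average of $m$ independent copies of $\langle u_0G,v_0G\rangle$. By (3.4), its mean is at least $1/16$ and its variance is at most $C/m$. Hence we can fix $\Gamma$ such that

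$$q(\Gamma a)\le\frac{C|a|}{\sqrt m},\quad\|\Gamma\|\le Ck,\quad\ell(v)^2+\mathbb E\|\Gamma G\|_{2r}^2\le C,\quad\mathbb E\langle uG,vG\rangle\ge\frac1{32}.$$

By (3.4) and (3.5),

$$\|ua\|^2\le C_0|a|^2/m+C_0k^{-1/r}\|\Gamma a\|_{2r}^2,$$

where $C_0$ is independent of $k$ and $\rho$. Choose $k$ with $C_0k^{-1/r}\le\varepsilon$, and define

$$\Psi(a)=C_0|a|^2/m+\|\Gamma a\|_{2r}^2 .$$

Then (G1) holds. The parallelogram law for the first term and the convexity of the second give (G2). Finally, take $V=\Gamma/\|\Gamma\|$ and $w=\|\Gamma\|v_0$. Then $\sum\|we_i\|^2\le Ck^2/\rho^2$, which gives (G3) for large $\rho$. $\square$

### 3.2. Validity of both upper estimates

The next proof adapts Johnson's argument that weak Hilbert spaces are asymptotically Hilbertian; see [19, Chapter 14].

**Lemma 3.3.** *Suppose that $U_X(s)/\sqrt s$ and $U_{X^*}(s)/\sqrt s$ are bounded. There is $C_1$ such that, for $Y=X$ or $X^*$ and every $N$, some closed finite-codimensional subspace $Y_N\subseteq Y$ has all its subspaces of dimension at most $N$ within distance $C_1$ of Euclidean spaces.*

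*Proof.* By assumption, for each $n$ there is $\tau_n>0$ such that

$$\|\eta_1+\dots+\eta_n\|_{L_2}\le C\sqrt n\tag{3.6}$$

for independent, symmetric, finitely valued vectors in the unit ball of $X$, or of $X^*$, which satisfy the second condition of (3.1) with $\tau=\tau_n$.

*Step 1: type.* We claim that for every $k$ there is a finite set $F\subseteq Z$ such that

$$\mathbb E\Big\|\sum_{i\le k}g_iy_i\Big\|^2\le C\sum_{i\le k}\|y_i\|^2\tag{3.7}$$

for all $y_i\in Y$ annihilated by $F$. Here $C$ is independent of $k$.

Suppose that every such annihilator contains the range of an operator $A$ on $\mathbb R^k$ with $\sum\|Ae_i\|^2=1$ and $\ell(A)^2\ge M$. We must bound $M$. Choose such operators $A_j$ recursively. We require the range of $A_j$ to be annihilated by a finite subset of $B_Z$ which norms the sum of the earlier ranges up to a factor 2.

By Rosenthal's $\ell_1$ theorem (see [1]), we may assume that $\{A_ja\}$ is weakly Cauchy for each $a$. Put $R_j=A_{2j}-A_{2j-1}$. Then $\{R_ja\}$ is weakly null and $\|R_ja\|\ge\|A_{2j-1}a\|/2$. By the Brunel–Sucheston procedure (see [1]), we may also assume that the limits

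$$\Phi(a_1,\dots,a_n)=\lim_{\substack{j_1<\dots<j_n\\ j_1\to\infty}}\Big\|\sum_lR_{j_l}a_l\Big\|$$

exist, uniformly on bounded sets for each $n$. By Mazur's theorem, deleting an entry does not increase $\Phi$. Hence changes of sign alter $\Phi$ by a factor of at most 2. The seminorm $\nu(a)=\Phi(a)$ satisfies

$$\sum_i\nu(e_i)^2\le4,\qquad\mathbb E\,\nu(G)^2\ge M/4.\tag{3.8}$$

We next show that

$$\frac1{Cn}\sum_l\nu(a_l)\le\frac{\Phi(a_1,\dots,a_n)}{\sqrt n}\le C\Big(\frac1n\sum_l\nu(a_l)^4\Big)^{1/4}.\tag{3.9}$$

Suppose first that all $\nu(a_l)\le1$. Use Lemma 2.6 to choose independent random indices $j_1<\dots<j_n$ with successive supports, as far out as we wish. Applying (3.6) to $\sigma_lR_{j_l}a_l/2$ gives $\Phi(a_1,\dots,a_n)\le C\sqrt n$.

In general, rank the entries by decreasing $\nu$. Those with ranks in $[2^b,2^{b+1})$ contribute at most $C2^{b/2}(2^{-b}\sum\nu(a_l)^4)^{1/4}$. Summing over $2^b\le n$ proves the upper bound.

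For the lower bound, fix $a$ and choose $z_j\in B_Z$ with $\langle R_ja,z_j\rangle\to\nu(a)$. Pass to a weakly Cauchy subsequence so sparse that $\langle R_ja,z_{j^-}\rangle\to0$, where $j^-$ is the preceding index. Along it, $\tilde z_j(a)=(z_j-z_{j^-})/2$ is weakly null and $\langle R_ja,\tilde z_j(a)\rangle\to\nu(a)/2$. Choose successive random indices for the sequences $\tilde z_j(a_l)$ by Lemma 2.6. Pair $\sum\sigma_lR_{j_l}a_l$ with $\sum\sigma_l\tilde z_{j_l}(a_l)$ and take expectations. By (3.6) in $Z$, we obtain

$$\tfrac12\sum_l\nu(a_l)\le 2C\sqrt n\,\Phi(a_1,\dots,a_n).$$

This proves (3.9).

Now let $\nu(b_1)=\dots=\nu(b_m)=1$, and take an integer $h\ge\tau_m^{-2}$. Assign distinct large indices $j_\omega$ to the $n=2^{mh}$ points $\omega\in\{\pm1\}^{m\times h}$. Put

$$y_{il}=n^{-1/2}\sum_\omega\omega_{il}R_{j_\omega}b_i\qquad(i\le m,\ l\le h).$$

If the indices are large enough, (3.9) and Khintchine's inequality give

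$$\Big\|\sum_lc_ly_{il}\Big\|\le C'|c|,\qquad\Big\|\sum_i\pm y_{il_i}\Big\|\ge C^{-1}\mathbb E\,\nu\Big(\sum_i\sigma_ib_i\Big)-1$$

for all $c$, all signs and all $l_1,\dots,l_m$, with $C'$ depending only on $X$. Let the $\eta_i$ be independent, with $\eta_i$ uniform on the list $\pm y_{il}/C'$, $l\le h$. The first estimate shows that $\mathbb E\varphi(\eta_i)^2\le1/h$ for $\varphi\in B_{Y^*}$. Thus (3.6) and the second estimate imply

$$\mathbb E\,\nu\Big(\sum_{i\le m}\sigma_ib_i\Big)\le C\sqrt m .$$

Apply this to the list in which $e_i/\nu(e_i)$ occurs $\lfloor d\,\nu(e_i)^2\rfloor$ times, omitting the $i$ with $\nu(e_i)=0$. Divide by $\sqrt d$ and let $d\to\infty$. The central limit theorem and (3.8) give $\mathbb E\nu(G)\le C$, and hence $M\le C$. This proves (3.7).

*Step 2: cotype.* Apply Step 1 with $Y$ and $Z$ interchanged, obtaining a finite set $F'\subseteq Y$. Let a finite set $F''\subseteq B_Z$ norm $\operatorname{span}F'$ up to a factor 2. If $y$ is annihilated by $F''$, then $\operatorname{dist}(y,\operatorname{span}F')\ge\|y\|/3$. So there is $z\in Z$ annihilating $F'$ with $\|z\|=\|y\|$ and $\langle y,z\rangle\ge\|y\|^2/4$. When $Y=X^*$, we use here that $\operatorname{span}F'$ is weak* closed.

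For $k$ such vectors,

$$\tfrac14\sum\|y_i\|^2\le\mathbb E\Big\langle\sum g_iy_i,\sum g_iz_i\Big\rangle\le C\Big\|\sum g_iy_i\Big\|_{L_2}\Big(\sum\|y_i\|^2\Big)^{1/2}.$$

Take $k=N^2+1$ and let $Y_N$ be the annihilator of $F\cup F''$. The assertion follows from Lemma 2.4. $\square$

**Theorem 3.4.** *If $X$ is B-convex and not Hilbertian, then $(X,X^*)$ or $(X^*,X)$ has Property $(\mathscr G)$.*

*Proof.* By Proposition 3.2, we may assume the hypothesis of Lemma 3.3. By Lemma 2.4, we can order the pair so that $Z$ fails type 2. Given $\varepsilon$, choose an integer $m\ge C_1^2/\varepsilon$ and put $N=2^m$.

We use a finite version of Pisier's renorming formula [17]. For $y\in Y_N$ and $0\le k\le m$, let

$$\psi_k(y)=\inf\Big\{C_1^2\,\mathbb E\|M_k\|^2-\sum_{i=1}^k\mathbb E\|M_i-M_{i-1}\|^2\Big\},$$

where $(M_i)$ ranges over the dyadic martingales in $Y_N$ with $M_0=y$. Each of them spans at most $N$ dimensions. Orthogonality of martingale differences in a Euclidean norm gives

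$$\|y\|^2\le\psi_k(y)\le C_1^2\|y\|^2 .$$

Joining two martingales at the midpoint of their initial values gives

$$\psi_{k+1}\Big(\frac{y+y'}2\Big)+\Big\|\frac{y-y'}2\Big\|^2\le\frac{\psi_k(y)+\psi_k(y')}2 .$$

Let $\psi=m^{-1}\sum_{k<m}\psi_k$, which is upper semicontinuous. Average the last inequality over $k<m$. Since $(\psi_0-\psi_m)/m\le\varepsilon\|\cdot\|^2$, we obtain

$$\psi\Big(\frac{y+y'}2\Big)+\Big\|\frac{y-y'}2\Big\|^2\le(1+\varepsilon)\frac{\psi(y)+\psi(y')}2.\tag{3.10}$$

Let $d=\operatorname{codim}Y_N$, and choose $0<\beta\le\varepsilon$ with $dK\beta\le1/4$. As $Z$ fails type 2, there is $v:\ell_2^n\to Z$ with $\ell(v)=1$ and $\sum\|ve_k\|^2\le\beta^2$. Apply Lemma 2.2(a) to a function that nearly norms $vG$. This gives $u_0:\ell_2^n\to Y$ with $\ell(u_0)\le K$ and $\mathbb E\langle u_0G,vG\rangle\ge1/2$.

Let $Q$ be the orthogonal projection onto $u_0^{-1}(Y_N)$, and put $u=u_0Q$. Then $\ell(u)\le K$ and

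$$\mathbb E\langle uG,vG\rangle\ge\tfrac12-d\|u_0\|\|v\|\ge\tfrac14 .$$

By (3.10), conditions (G1)–(G3) hold with $\Psi=\psi\circ u$, $w=v$ and $V=I$. $\square$

## 4. An inexact proximal mapping and its properties

**Theorem 4.1.** *If $(X,X^*)$ or $(X^*,X)$ has Property $(\mathscr G)$, there is $\delta>0$ such that $\mathscr P(\varepsilon_0,L,\delta)$ fails for all $\varepsilon_0>0$ and all $L$.*

*Proof.* Take $u,v,\Psi$ for a small $\varepsilon$. By polar decomposition, we can compose $v$ with an orthogonal matrix so that the form $\langle ua,vb\rangle$ becomes symmetric and positive semidefinite. Its trace is still at least $1/C$. Dividing $v$ by the trace, we get

$$\langle ua,vb\rangle=\langle Da,Db\rangle,\qquad\|D\|_{HS}^2=\mathbb E|DG|^2=1$$

for a matrix $D$. Condition (G1) persists, and (G3) holds with $C\varepsilon$ in place of $\varepsilon$.

To treat both pairs at once, define spaces $X_1,X_2$, operators $\alpha,\beta,\gamma$ from $\ell_2^n$ into $X_1,X_2,X_2^*$ respectively, and a bilinear form $c$ by the following table.

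| $(Y,Z)$ | $X_1$ | $X_2$ | $\alpha$ | $\beta$ | $\gamma$ | $c(x,a)$ |
|---|---|---|---|---|---|---|
| $(X,X^*)$ | $\ell_2^n$ | $X$ | $D$ | $u$ | $v$ | $\langle x,Da\rangle$ |
| $(X^*,X)$ | $X$ | $\ell_2^n$ | $v$ | $D$ | $D$ | $\langle ua,x\rangle$ |

With $p(a)=(\|ua\|^2+|Da|^2)^{1/2}$, we have in both cases

$$c(\alpha b,a)=\langle\beta a,\gamma b\rangle=\langle Da,Db\rangle,\qquad|c(x,a)|\le\|x\|\,p(a),\qquad\|\beta a\|\le p(a).$$

*Step 1: construction.* Fix $\lambda\in(0,1/2]$, depending only on $X$, such that $\mathbb E(2\lambda\Psi(G)+2\varepsilon)\le1/16$ for all small $\varepsilon$. For $x\in X_1$, put

$$\mathcal E_x(a)=\lambda\Psi(a)+\tfrac12|Da|^2-c(x,a).$$

Writing $t^2=\Psi(a)+|Da|^2$, we have $\mathcal E_x(a)\ge\lambda t^2-\|x\|t$. So we can choose $a(x)$ minimizing $\mathcal E_x$ to within $\varepsilon$. Define $f(x)=\beta a(x)$. Since $\mathcal E_x(0)=0$,

$$\Psi(a(x))^{1/2}+\|f(x)\|\le C(1+\|x\|).\tag{4.1}$$

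Let $a=a(x)$ and $a'=a(x')$. Compare $\mathcal E_x(a)$ with the value of $\mathcal E_x$ at $(a+a')/2$. By (G2),

$$\tfrac\lambda4\,p(a-a')^2\le\tfrac12\big(\mathcal E_x(a')-\mathcal E_x(a)\big)+\varepsilon\big(1+\Psi(a)+\Psi(a')\big).$$

Adding the corresponding inequality for $x'$ gives

$$\lambda\,p(a-a')^2\le c(x-x',a-a')+4\varepsilon\big(1+\Psi(a)+\Psi(a')\big).$$

Consequently,

$$\|f(x)-f(x')\|\le\lambda^{-1}\|x-x'\|+C\sqrt\varepsilon\,(1+\|x\|+\|x'\|).\tag{4.2}$$

For $x=\alpha G$, the function $\mathcal E_x(a)$ differs by a constant from $\lambda\Psi(a)+\frac12|D(a-G)|^2$. Comparison with $a=G$ gives $|D(a(\alpha G)-G)|^2\le2\lambda\Psi(G)+2\varepsilon$. Hence, pointwise,

$$\langle f(\alpha G),\gamma G\rangle\ge|DG|^2-|DG|\,(2\lambda\Psi(G)+2\varepsilon)^{1/2}.\tag{4.3}$$

*Step 2: a lower bound for approximants.* Let $R\ge1$ and $0<\delta_1\le1$. Suppose that $g:RB_{X_1}\to X_2^{**}$ is $L_1$-Lipschitz and within $\delta_1$ of $f$. Extend $g$ by the radial retraction. It is then $2L_1$-Lipschitz, and bounded by $CR$ because of (4.1).

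The event $\{\|\alpha G\|>R\}$ has probability at most $C/R^4$. We use the bound $CR$ on this event and (4.3) on its complement. The Cauchy–Schwarz inequality gives

$$\mathbb E\langle g(\alpha G),\gamma G\rangle\ge\tfrac34-C/R-C\delta_1 .$$

No measurability of $f$ is needed here. Fix $R$ and $\delta_1$, depending only on $X$, so that the right side is at least $1/2$.

*Step 3: an upper bound.* Restrict $g$ to $\ell_2^n$ in the first case, and to the range of $w$ in the second. By convolution on this finite-dimensional space, it suffices to estimate the expectation for smooth $g$. The operator $A=\mathbb E\,g'(\alpha G)$ has norm at most $2L_1$. Gaussian integration by parts gives

$$\mathbb E\langle g(\alpha G),\gamma G\rangle=\sum_k\langle A\alpha e_k,\gamma e_k\rangle=\sum_k\langle De_k,A've_k\rangle ,$$

where $A'=A^*|_{X^*}$ in the first case and $A'=A$ in the second. By (G3), the last sum is at most

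$$\|D\|_{HS}\|A'wV\|_{HS}\le CL_1\varepsilon .$$

Thus no such $g$ exists when $CL_1\varepsilon<1/2$.

*Step 4: passing to $B_X$.* By Lemma 2.2(c), there are operators

$$J_1:X\to X_1,\quad J_1':X_1\to X,\quad J_2:X_2\to X,\quad J_2':X\to X_2$$

with $J_1J_1'=I$, $J_2'J_2=I$, $\|J_1\|,\|J_2'\|\le1$ and $\|J_1'\|,\|J_2\|\le K$. Put

$$Sx=\Lambda^{-1}J_2f(KR\,J_1x).$$

By (4.1) and (4.2), a constant $\Lambda$ depending only on $X$ makes $S$ a $C\sqrt\varepsilon$-nonexpansive self-mapping of $B_X$.

Let $\delta=\delta_1/\Lambda$. If $T$ is $L$-Lipschitz and within $\delta$ of $S$, then

$$g(y)=\Lambda\,(J_2')^{**}\,T\big(J_1'y/(KR)\big)$$

is $\Lambda L$-Lipschitz and within $\delta_1$ of $f$ on $RB_{X_1}$. For given $\varepsilon_0$ and $L$, a sufficiently small $\varepsilon$ makes $S$ $\varepsilon_0$-nonexpansive and makes such a $g$ impossible. $\square$

## 5. Spaces containing $\ell_1^n$ uniformly

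In this section $X$ is not B-convex. We show that approximation on $B_X$ implies approximation on convex sets in all normed spaces.

The construction is a bounded, finite counterpart of the use of trees by Johnson, Lindenstrauss, Preiss and Schechtman [10]. The mod 2 homology cover and its embedding in $\ell_1$ come from Arzhantseva, Guentner and Špakula [2]; see also Ostrovskii [16].

**Proposition 5.1.** *Suppose that $X$ satisfies $\mathscr P(\varepsilon,L,\delta)$. Let $\Sigma$ be a compact convex subset of the unit ball of any normed space, with $0\in\Sigma$. Then every continuous $\varepsilon$-nonexpansive $f:\Sigma\to B_X$ is within $1200\delta$ of a $2400L$-Lipschitz mapping $g:\Sigma\to X^{**}$.*

*Proof.* Fix $0<h<1$. Let $M_0$ be the graph on a finite $h/4$-net of $\Sigma$ in which distinct points at distance at most $h$ are adjacent. By convexity, any vertices $a,b$ are joined by a path of at most $2\|a-b\|/h+1$ edges.

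*Step 1: a covering graph inside $B_X$.* Free groups are residually finite, so $M_0$ has a finite connected cover $M_1$ with no cycle of at most $100/h$ edges. Fix a vertex $a_0$ of $M_1$.

Define a graph $M$ as follows. Its vertices are the sets $z$ of edges of $M_1$ whose boundary mod 2 is $a_0+a(z)$ for some vertex $a(z)$. Join $z$ to $z\triangle\{e\}$ whenever $e$ is incident with $a(z)$. Then $z\mapsto a(z)$ is a covering. Let $\pi:M\to M_0$ be the composite covering.

Regard the edges of $M$ as segments of length $h$, and let $d$ be the path metric truncated at 100. If $h|z\triangle z'|\le100$, then $z\triangle z'$ is a forest with at most two vertices of odd degree. It is therefore a path, possibly empty, from $a(z)$ to $a(z')$. It follows that

$$d(z,z')=\min\{h|z\triangle z'|,100\}$$

for all vertices $z,z'$.

Attach independent random signs of mean $e^{-h}$ to the edges of $M_1$, and let $\chi_z$ be their product over $z$. Then

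$$\|\chi_z\|_{L_1}=1,\qquad\|\chi_z-\chi_{z'}\|_{L_1}=1-e^{-h|z\triangle z'|}.$$

Embed this finite-dimensional $L_1$-space in $X$ with distortion at most 2. We obtain points $j(z)\in B_X$ such that $\|j(z)-j(z')\|\le h$ for adjacent vertices, and $\|j(z)-j(z')\|\ge d(z,z')/400$ for all vertices.

*Step 2: a neighborhood retraction.* Embed the compact metric space $(M,d)$ isometrically in $\ell_\infty$, and let $\mathcal N$ be its closed 1-neighborhood. We claim that there is a 2-Lipschitz retraction $\rho:\mathcal N\to M$.

By Zorn's lemma, it suffices to extend a 2-Lipschitz retraction defined on $A$, where $M\subseteq A\subseteq\mathcal N$, to one more point $x$. Comparison with a nearest point of $M$ shows that $\|\rho a-a\|\le3$ on $A$. Choose $o\in M$ with $\|x-o\|\le1$.

Consider the closed balls of $M$ with center $\rho a$ and radius $2\|x-a\|$, where $a\in A$ and $\|x-a\|\le6$. They are connected and meet pairwise. They all lie in the ball of radius 22 about $o$, which is a tree. By the Helly property of subtrees and compactness, they have a common point $y$.

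The choice $a=o$ gives $\|y-x\|\le3$. For the remaining points $a\in A$, we have

$$\|y-\rho a\|\le\|x-a\|+6\le2\|x-a\|.$$

So we may put $\rho x=y$, which proves the claim.

*Step 3: a self-mapping of $B_X$.* Extend $j^{-1}$ coordinatewise to a 400-Lipschitz mapping $\kappa:X\to\ell_\infty$. Extend $\pi$ affinely on the edges to a 1-Lipschitz mapping $(M,d)\to\Sigma$. Put

$$\Theta(x)=\big(1-\operatorname{dist}(\kappa x,M)\big)\,\pi(\rho(\kappa x))\quad\text{if }\kappa x\in\mathcal N,$$

and $\Theta(x)=0$ otherwise. Then $\Theta:X\to\Sigma$ is 1200-Lipschitz, and $\Theta(j(z))=\pi(z)$ at every vertex. Hence $S=f\circ\Theta/1200$ is an $\varepsilon$-nonexpansive self-mapping of $B_X$. Let $T$ be $L$-Lipschitz and within $\delta$ of $S$.

*Step 4: averaging.* For a vertex $a$ of $M_0$, let $g_h(a)$ be the average of $1200\,T(j(z))$ over the vertices $z$ above $a$. Then $\|g_h(a)-f(a)\|\le1200\delta$. The lifts of an edge match the two fibers bijectively. Therefore

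$$\|g_h(a)-g_h(b)\|\le1200L\,(2\|a-b\|+h)$$

for all vertices $a,b$. Extend $g_h$ to $\Sigma$ by choosing nearest vertices. A pointwise weak* cluster point as $h\to0$ is the required $g$. $\square$

We apply this to thin neighborhoods of subspaces. Let $F$ be a subspace of a finite-dimensional normed space $W$. Let $P$ be any projection onto $F$, and let $J:F\to X$ be a linear contraction. For $0<\varepsilon\le1$, the mapping $f=JP$ is $\varepsilon$-nonexpansive on

$$\Sigma=\{x+x':x\in F,\ \|x\|\le\tfrac12,\ x'\in\ker P,\ \|x'\|\le\tfrac\varepsilon2\}.\tag{5.1}$$

**Theorem 5.2.** *Let $X$ not be B-convex.*

(a) *Suppose there is $L$ such that for every $\delta>0$, $\mathscr P(\varepsilon,L,\delta)$ holds for some $\varepsilon>0$. Then $X$ is an $\mathcal L_\infty$-space.*

(b) *If $X$ has finite cotype, then $\mathscr P(\varepsilon,L,10^{-5})$ fails for all $\varepsilon>0$ and all $L$.*

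*Proof.* We may assume throughout that $\varepsilon\le1$.

(a) We average derivatives, as in [13]. Given $F,W,P,J$, fix a smooth probability density $\varphi_1$ on $F$ supported in the interior of $\frac12B_F$. Given $\delta$, choose $\varepsilon$ and take $g$ from Proposition 5.1 on the set (5.1). Choose a smooth probability density $\varphi_2$ on $\ker P$ such that $\varphi(x+x')=\varphi_1(x)\varphi_2(x')$ is supported in the interior of $\Sigma$. Define $A:W\to X^{**}$ by

$$Ay=-\int g\,\partial_y\varphi .$$

This linear operator is a limit of averaged difference quotients of $g$, so $\|A\|\le2400L$. For $y\in F$,

$$\|Ay-Jy\|\le1200\,\delta\,\|\partial_y\varphi_1\|_{L_1}.$$

Hence, for small $\delta$, the operator $A+(J-A)P$ extends $J$ and has norm at most $2400L+1$.

Embed $X$ in some $\ell_\infty(I)$. Apply the above to each finite-dimensional $W\subseteq\ell_\infty(I)$, with $F=W\cap X$ and $J$ the inclusion. A pointwise weak* cluster point is a bounded operator $\ell_\infty(I)\to X^{**}$ equal to the identity on $X$. Its second adjoint, followed by the canonical projection onto $X^{**}$, shows that $X^{**}$ is complemented in the injective space $\ell_\infty(I)^{**}$. Thus $X$ is an $\mathcal L_\infty$-space.

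(b) Suppose that $\mathscr P(\varepsilon,L,\delta)$ holds with $\delta=10^{-5}$. Realize $\ell_2^n$ as a subspace $F$ of some $W=\ell_\infty^N$, with $|x|\le\|x\|_\infty\le2|x|$. By Dvoretzky's theorem, there is a linear $J:F\to X$ with $|x|/2\le\|Jx\|\le|x|$.

Take $g$ from Proposition 5.1 on the set (5.1). Compose it with the radial retraction onto $\frac14B_W$, and convolve with a narrow kernel. We obtain a smooth $4800L$-Lipschitz mapping, still called $g$, on a neighborhood of $F$ in $W$. It satisfies $\|gx-Jx\|\le1201\delta$ for $x\in F$ with $|x|\le1/8$.

Let $\xi,\xi'$ be independent copies of $G/(10\sqrt n)$ in $F$. By the law of large numbers,

$$\liminf_{n\to\infty}\mathbb E\|g\xi-g\xi'\|\ge\sqrt2/20-2402\,\delta>0 .$$

On the other hand, we use the Maurey–Pisier rotation argument (see [19, Chapter 4]). Along the path $\xi\cos t+\xi'\sin t$, position and velocity have the joint law of $(\xi,\xi')$. Each coordinate of $\xi'$ in $W$ has variance at most $1/n$. Lemma 2.3(b), applied in $X^{**}$, which also has finite cotype, gives

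$$\mathbb E\|g\xi-g\xi'\|\le\tfrac\pi2\,\mathbb E\|g'(\xi)\xi'\|\le CL/\sqrt n .$$

This is a contradiction for large $n$. $\square$

## 6. Existence of Lipschitz models

**Theorem 6.1.** *Let $X$ be a real Banach space and let $\{a_n\}$ be any positive null sequence. The following are equivalent.*

(a) *Every sequence of self-mappings of $B_X$ that is nearly nonexpansive with respect to $\{a_n\}$ has an equi-Lipschitz model $T_n:B_X\to X^{**}$.*

(b) *There is $L$ such that, for all $\varepsilon>0$ and all nonempty $E\subseteq X$, every $\varepsilon$-nonexpansive $S:E\to X$ is within $L\varepsilon$ on $E$ of an $L$-Lipschitz mapping $X\to X^{**}$.*

(c) *$X$ is isomorphic to a Hilbert space or is an $\mathcal L_\infty$-space.*

*If $X$ is complemented in $X^{**}$, the approximants in (a) and (b) can be required to take values in $X$.*

*Proof.* (c)$\Rightarrow$(b). There is $\lambda$ such that Lipschitz mappings from subsets of $X$ into $X$ extend to mappings $X\to X^{**}$ with loss of a factor $\lambda$. For Hilbertian $X$, this is Kirszbraun's theorem. For an $\mathcal L_\infty$-space, extend coordinatewise into some $\ell_\infty(I)\supseteq X^{**}$ and project.

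On a maximal $\varepsilon$-separated subset of $E$, the mapping $S$ is 2-Lipschitz. An extension of this restriction is $2\lambda$-Lipschitz and within $(2+2\lambda)\varepsilon$ of $S$.

(b)$\Rightarrow$(a) is immediate.

(a)$\Rightarrow$(c). We claim that there is $L$ such that for every $\delta>0$, $\mathscr P(\varepsilon,L,\delta)$ holds for some $\varepsilon>0$. Otherwise, for each $L\in\mathbb N$ there is $\delta_L>0$ such that $\mathscr P(\varepsilon,L,\delta_L)$ fails for all $\varepsilon$. Let $L(n)$ take each positive integer value infinitely often. Choose $S_n$ witnessing the failure of $\mathscr P(a_n,L(n),\delta_{L(n)})$. Then $\{S_n\}$ has no equi-Lipschitz model, contrary to (a).

Suppose that $X$ is not Hilbertian. By the claim and Theorems 3.4 and 4.1, $X$ is not B-convex. Theorem 5.2(a) now shows that $X$ is an $\mathcal L_\infty$-space.

For the last assertion, compose the approximants with a projection onto $X$. $\square$

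**Theorem 6.2.** *Let $X$ be a real Banach space of finite cotype that is not isomorphic to a Hilbert space. There is $\delta>0$ with the following property. For every $\varepsilon>0$, there is a continuous $\varepsilon$-nonexpansive mapping $S:X\to B_X$ with $S0=0$ such that*

$$\mathscr D_{B_X}(S,T)\ge\delta\qquad\text{for every Lipschitz }T:B_X\to X^{**}.$$

*Proof.* By Theorems 3.4, 4.1 and 5.2(b), there is $\delta_0>0$ such that $\mathscr P(\eta,k,\delta_0)$ fails for all $\eta>0$ and $k\in\mathbb N$. Fix $0<\eta<\min\{\varepsilon/5,\ \delta_0/96,\ 1/4\}$, and let $f_k$ witness these failures.

Let $\rho$ be the radial retraction onto $B_X$, and put

$$\tilde f_k(x)=\min\{1,(2-\|x\|)_+\}\,f_k(\rho x).$$

Then $\|\tilde f_kx-\tilde f_ky\|\le3\|x-y\|+\eta$. Choose points $c_k$ of norm $1/2$ with mutual distances at least $1/2$, and define

$$S_0x=\frac1{24}\sum_k\tilde f_k\big(8(x-c_k)\big).$$

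The $k$th term has norm at most $\frac13(\frac14-\|x-c_k\|)_+$. So at most one term is nonzero at each point, and $\|S_0x-S_0y\|\le\|x-y\|/3$ when different terms are nonzero at $x$ and $y$. Hence $S_0$ is $\eta$-nonexpansive. It vanishes on $\frac14B_X$.

Suppose that a Lipschitz mapping $T$ were within $\delta_0/24$ of $S_0$ on $B_X$. For large $k$, the mapping $24\,T(c_k+\cdot/8)$ would be $k$-Lipschitz and within $\delta_0$ of $f_k$. This is impossible.

Finally, take a locally finite partition of unity $\{\varphi_i\}$ on $X$ subordinate to balls of radius $\eta$ with centers $x_i$. Put $S=\sum_i\varphi_i\,S_0x_i$. Then $S$ is continuous, maps into $B_X$, fixes $0$, and is within $2\eta$ of $S_0$. It is $5\eta$-nonexpansive, and the assertion holds with $\delta=\delta_0/48$. $\square$

## 7. Applications and examples

In a Hilbert space the models can be chosen nonexpansive. We record the proof, which uses Kirszbraun's theorem and the standard device of adding orthogonal coordinates.

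**Proposition 7.1.** *Let $\mathcal H$ be a Hilbert space, $E\subseteq RB_{\mathcal H}$ and $0<\varepsilon\le R$. For every $\varepsilon$-nonexpansive $S:E\to\mathcal H$, there is a nonexpansive $T:\mathcal H\to\mathcal H$ with $\mathscr D_E(S,T)\le2R^{1/3}\varepsilon^{2/3}$.*

*Proof.* Put $\eta=(\varepsilon/R)^{2/3}$ and

$$\hat x=\big(\sqrt{1+\eta}\,x,\ \varepsilon\eta^{-1/2}e_x\big)\in\mathcal H\oplus_2\ell_2(E).$$

Since $(t+\varepsilon)^2\le(1+\eta)t^2+2\varepsilon^2/\eta$, the mapping $\hat x\mapsto Sx$ is nonexpansive. Extend it to a nonexpansive mapping $\hat T$ on the whole sum, and put $Tx=\hat T(x,0)$. For $x\in E$,

$$\|Sx-Tx\|^2\le\eta^2R^2/4+\varepsilon^2/\eta=\tfrac54R^{2/3}\varepsilon^{4/3}.\qquad\square$$

**Remark 7.2.** Let $\{S_n\}$ be nearly nonexpansive on $\mathcal H$, as in (1.2). For large $n$, apply Proposition 7.1 with $R=1/a_n$. We get nonexpansive mappings $T_n$ such that $\|S_nx_n-T_nx_n\|\to0$ for every bounded sequence $\{x_n\}$. Thus a family has Property $(\mathscr A)$ with respect to $\{S_n\}$ exactly when it has it with respect to $\{T_n\}$.

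**Corollary 7.3.** *For a real Banach space $X$ of finite cotype, the following are equivalent.*

(a) *In some equivalent norm, every nearly nonexpansive sequence of self-mappings of the unit ball has the same product map as a sequence of nonexpansive self-mappings.*

(b) *$X$ is isomorphic to a Hilbert space.*

*Proof.* If (b) fails, Theorem 6.2 applies in every equivalent norm. If (b) holds, use a Hilbert norm. Apply Proposition 7.1 with $R=1$ for large $n$, and compose with the metric projection onto the ball. $\square$

**Example 7.4.** (a) For $X=\ell_p$ or $L_p[0,1]$ with $1\le p\le\infty$, equi-Lipschitz models always exist exactly when $p=2$ or $p=\infty$. For every other $p$, Theorem 6.2 applies.

(b) The 2-convexified Tsirelson space is a weak Hilbert space of type 2 that is not Hilbertian [19]. Theorem 6.2 applies to it, although it has cotype $q$ for every $q>2$.

(c) Both $\ell_2$ and $\ell_\infty$ satisfy the conditions of Theorem 6.1, but $\ell_2\oplus\ell_\infty$ does not.
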